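# Known error covariance versus replicates in tree-aggregated compositional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-aggregated regression sums the taxa of a subtree into one predictor, and it sums their measurement errors as well. Li and Wang (2026) correct for these errors through their covariance, under a sub-Gaussian assumption on each coordinate. Their bounds grow polynomially with the number $p$ of taxa, even for two groups. We determine how much of this growth is necessary. We assume signal and noise of unit scale, a known isotropic error covariance, and a well-conditioned latent design with bounded fourth moments. There are $n$ observations and $m\le n$ auxiliary replicate pairs with the same error law. We find the minimax prediction rate for every known partition. Without replicates, two equal groups are as hard as $p$ free coefficients, and the rate is $\min\{1,p\log p/n\}$. For an unknown partition of a complete binary tree into at most $K$ groups, the rate is $\min\{1,p\log p/n,K/m\}$. A trigonometric estimating equation attains $K/m$ without using the covariance. On the same trees, with $K\ge3$, we find the separation needed for exact group recovery, up to a constant without replicates and up to a factor of order $\sqrt K$ with them. The lower bound on separation persists when the error moments are known up to any fixed order.

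## 1 Introduction

Log-contrast regression relates an outcome to the relative abundances of many taxa (Aitchison and Bacon-Shone, 1984). When a taxonomic tree is available, the taxa of a subtree can be given a common coefficient (Bien et al., 2021; Yan and Bien, 2021). A model with $p$ taxa and $K$ groups has $K-1$ free coefficients, so one hopes for a prediction error of order $K/n$.

Observed abundances are contaminated by measurement error. The usual remedy in high dimensions subtracts the error covariance from the Gram matrix (Loh and Wainwright, 2012; Datta and Zou, 2017). Li and Wang (2026) combine this correction with a tree penalty in their estimator TARCO, and prove bounds for prediction and group recovery. Their tail assumption concerns one coordinate at a time, which allows the errors of related taxa to be dependent. They treat a known covariance first, and then use replicates to estimate it. For two equal groups and a coefficient vector of unit length, their prediction bound is at least of order $p^2\log p/n$. We ask how close any procedure can come to $K/n$ under this tail assumption.

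We show that for two equal groups one factor of $p$ can be removed and the other cannot. With the covariance known exactly and no replicates, the minimax rate is $\min\{1,p\log p/n\}$. This holds even if the groups are given, and the same rate is attainable without the tree. The obstacle is a rare error that shifts whole subtrees. It accounts for a fixed share of the variance of an aggregated error while leaving every coordinate sub-Gaussian.

Replicates remove this obstacle, provided that they follow the error law of the primary sample and the latent design has bounded fourth moments. Up to a logarithm that we identify, every known block except the largest contributes the smaller of $w/n$ and $1/m$ to the risk, where $w$ is its leaf count. On a complete binary tree with unknown groups, about $nK/(p\log p)$ replicate pairs already match the exact covariance. We also obtain the order of the separation needed for group recovery on such a tree without replicates.

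The closest lower bounds are those of Belloni, Rosenbaum and Tsybakov (2017) for sparse regression with independent Gaussian errors, where the dimension enters logarithmically. Dang, Patil and Rinaldo (2026) also assume Gaussian errors and study prediction from noisy covariates. Kuchibhotla and Chakrabortty (2022) show that, for several problems without measurement error, coordinatewise tail assumptions give the usual rates. Here they do not.

Our lower bounds combine the nonidentifiability of the Gaussian errors-in-variables model (Reiersøl, 1950) with rare-event constructions of the kind used in heavy-tailed estimation (Devroye et al., 2016; Tajdini et al., 2026). Replicates are a familiar source of information on the characteristic function of the error (Li and Vuong, 1998; Schennach, 2004; Delaigle, Hall and Meister, 2008; Zhao, Liu and Wang, 2026). Characteristic functions have also been used to identify linear models with non-Gaussian latent covariates (Nghiem, Byrd and Potgieter, 2020; Ben-Moshe, 2021). Our estimating equation builds on these ideas. It uses frequencies of one fixed length, allows Gaussian covariates, and needs only two moments of the error.

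Section 2 gives the model and the two constructions. Section 3 states the minimax results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Method

### 2.1 Model setup and tree groups

Let $\mathcal B=\{b\in\mathbb R^p:\mathbf 1^\top b=0\}$. We use centered log-ratio coordinates, so covariates and errors take values in $\mathcal B$. Covariance matrices are regarded as operators on $\mathcal B$, with identity $I$, and $\|\cdot\|$ is the Euclidean norm. The primary sample consists of $n\ge1$ independent copies of $(\widetilde Z,y)$, where
$$
\widetilde Z=Z+U,\qquad y=Z^\top\beta^*+\varepsilon,\qquad \beta^*\in\mathcal B .
$$

For a partition $\mathcal G$ of $\{1,\dots,p\}$, let $\mathcal S(\mathcal G)$ be the space of vectors in $\mathcal B$ that are constant on its blocks. Given a rooted tree with $p$ leaves, a *subtree partition* is a partition whose blocks are leaf sets of nodes. Let $\mathcal S_K$ be the union of $\mathcal S(\mathcal G)$ over subtree partitions with at most $K$ blocks. The following notions are those of Li and Wang (2026).

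**Definition 1 (Groups and separation).** The range of a vector at a node is its maximum minus its minimum over the leaves below that node. The partition $\mathcal G^*$ consists of the maximal subtrees on which $\beta^*$ has range zero. The separation $\Delta_{\rm merge}$ is the smallest positive range of $\beta^*$, or $+\infty$ if there is none. For an estimate $\widehat\beta$, the partition $\widehat{\mathcal G}(\tau)$ consists of the maximal subtrees on which $\widehat\beta$ has range at most $\tau$.

### 2.2 Measurement error model

Write $\|V\|_{\psi_2}=\inf\{a>0:\mathbb E\exp(V^2/a^2)\le2\}$, and fix a constant $\nu\ge3$.

**Condition 2.**

(i) The vectors $Z$ and $U$ are centered, $U$ is independent of $(Z,\varepsilon)$, and $\|Z_j\|_{\psi_2},\|U_j\|_{\psi_2}\le\nu$ for all $j$. Also, $\mathbb E(\varepsilon\mid Z)=0$ and $\mathbb E\{\exp(t\varepsilon)\mid Z\}\le\exp(t^2/2)$ for all $t$.

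(ii) We have $\mathbb EUU^\top=I$, $Q_0=\mathbb EZZ^\top\succeq I$ and $\|\beta^*\|\le1$. For every $b\in\mathcal B$, $\mathbb E(b^\top Z)^4\le\nu^4\|b\|^4$.

The additive log ratios are $Z_j-Z_p$ and $U_j-U_p$. Part (i) therefore implies the stochastic assumptions of Li and Wang, with $\nu_Z=\nu_U=2\nu$ and $\sigma_e=1$. Part (ii) selects a favorable subclass. Their compatibility condition holds, and the additive log-ratio errors have covariance $\mathbf I_{p-1}+\mathbf 1\mathbf 1^\top$, as in their simulations. Lower bounds under Condition 2 thus apply to their model. Since $I\preceq Q_0\preceq\nu^2I$, the prediction loss $(\widehat\beta-\beta^*)^\top Q_0(\widehat\beta-\beta^*)$ is equivalent to $\|\widehat\beta-\beta^*\|^2$.

We also observe $m$ independent auxiliary pairs $(Z^{\rm aux}+U^{(1)},Z^{\rm aux}+U^{(2)})$, independent of the primary sample and without responses. The three vectors in a pair are independent, with the laws of $Z$, $U$ and $U$. Throughout, $0\le m\le n$ and $1/0=\infty$. Define
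$$
R_{n,m}(\mathcal S)=\inf_{\widehat\beta}\ \sup\ \mathbb E\|\widehat\beta-\beta^*\|^2,
$$
where the supremum is over laws satisfying Condition 2 with $\beta^*\in\mathcal S$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\nu$.

### 2.3 Errors hidden by aggregation

Call a bounded, centered random vector $J\in\mathcal B$ a *shock* if
$$
\Gamma_J=\mathbb EJJ^\top\preceq I/2,\qquad P(J\ne0)\exp(\operatorname{ess\,sup}\|J\|_\infty^2)\le1 .
$$
Fix an operator $Q$ with $I\preceq Q\preceq2I$ and a vector $q\in\mathcal B$ with $\|q\|\le1$. Given a shock, take the coefficient vector $\beta_J=(Q+\Gamma_J)^{-1}q$, and let
$$
Z\sim N(0,Q+\Gamma_J),\quad G\sim N(0,I-\Gamma_J),\quad \varepsilon\sim N(0,1-q^\top\beta_J),\quad U=G+J, \tag{1}
$$
with $Z,G,\varepsilon,J$ independent. Let $P_J$ be the resulting law of the primary and auxiliary data. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

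**Proposition 3 (Information about a shock).** *Model (1) satisfies Condition 2. For any two shocks,*
$$
\mathrm{KL}(P_J,P_{J'})\le3n\,\mathrm{KL}(J,J')+5m\|\Gamma_J-\Gamma_{J'}\|_F^2 .
$$

As an illustration, take two subtrees of $p/2$ leaves. With probability of order $1/(p\log p)$, shift them in opposite directions by an amount of order $\sqrt{\log p}$. This shock contributes a constant variance to the normalized contrast between the subtrees. The attenuation in an ordinary observation is determined by $I-\Gamma_J$, so correcting it requires the frequency of the shock. The primary sample determines that frequency only to relative accuracy $(p\log p/n)^{1/2}$. Replicates, in contrast, measure the ordinary error directly.

### 2.4 A score based on replicates

For $b\in\mathcal B$, covariance correction rests on the identity
$$
Q_0(\beta^*-b)=\mathbb E\{\widetilde Z(y-\widetilde Z^\top b)\}+b. \tag{2}
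$$
The variable inside the expectation is quadratic in $U$. We construct a substitute that grows only linearly in $U$.

Let $(X,Y)$ be the difference of two primary observations $(\widetilde Z,y)$, and let $D$ be the difference within an auxiliary pair. Put $s=1/(8\nu^2)$. For a unit vector $u\in\mathcal B$, set $t=su$ and define
$$
a(u)=\frac{Y\sin(t^\top X)\cos(t^\top D)}{2s},\qquad
H(u)=\frac{X\sin(t^\top X)\cos(t^\top D)-D\sin(t^\top D)\cos(t^\top X)}{2s}.
$$
The score is $f(b,u)=a(u)-b^\top H(u)$.

**Lemma 4 (Trigonometric score).** *Under Condition 2, for every $b\in\mathcal B$,*
$$
|\mathbb Ef(b,u)-u^\top Q_0(\beta^*-b)|\le\|\beta^*-b\|/32,
$$
*and $\mathbb Ea(u)^2\le C$, $\mathbb E\{b^\top H(u)\}^2\le C\|b\|^2$. This remains true if the tail and covariance assumptions on $U$ are replaced by $\mathbb EUU^\top\preceq I$.*

In particular, the score has mean exactly zero at $\beta^*$. The frequency $s$ need not shrink as the sample grows.

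## 3 Theoretical properties

### 3.1 Prediction with a known partition

The first result covers every partition, and hence every tree.

**Theorem 5 (Known groups).** *Let $\mathcal G$ have $K\ge2$ blocks, of sizes $w_1\ge\dots\ge w_K$. Put $M=p-w_1$ and $\Lambda=\log\{e\min(n,M)\}$. Under Condition 2, for $0\le m\le n$,*
$$
R_{n,m}\{\mathcal S(\mathcal G)\}\asymp\min\left\{1,\ \sum_{k=2}^K\min\left(\frac{w_k\Lambda}{n},\frac1m\right)\right\}.
$$

For $m=0$ the rate is $\min\{1,M\log(eM)/n\}$. It depends only on the number of leaves outside the largest block, so merging those leaves into groups does not improve it. For $m=n$ the rate is $\min\{1,K/n\}$. In between, our estimator uses (2) for blocks with at most $n/(m\Lambda)$ leaves and Lemma 4 for larger blocks.

### 3.2 Prediction with an unknown partition

**Theorem 6 (Unknown groups).** *Under Condition 2, for every tree, $2\le K\le p$ and $0\le m\le n$,*
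$$
R_{n,m}(\mathcal S_K)\le C\min\left\{1,\frac{p\log(ep)}n,\frac Km\right\}.
$$
*The bound $CK/m$ still holds if the tail and covariance assumptions on $U$ are replaced by $\mathbb EUU^\top\preceq I$.*

*Under Condition 2, the reverse inequality holds with a constant $c$ whenever some subtree partition has $K$ blocks of at least $p/(2K)$ leaves each. A complete binary tree, with $p$ a power of two and all leaves at the same depth, has such a partition for every $K$.*

For these trees and $n\ge p\log(ep)$, the transition occurs at
$$
m\asymp\frac{nK}{p\log(ep)}.
$$
Below this number the replicates do not improve the rate. Above it, knowledge of the covariance does not.

We now compare with the prediction bound $36\lambda^2/\kappa_\alpha^2$ of Li and Wang, in their notation. Let $\beta^*$ equal $p^{-1/2}$ on one half of a complete binary tree and $-p^{-1/2}$ on the other, so that $\|\beta^*\|_1=\sqrt p$. Their tuning condition gives $\lambda^2\ge cL_{\max}^2(\alpha)\,p\log(ep)/n$. Their error set contains $-\beta^*$, and $\|\beta^*\|_1\le L_{\max}(\alpha)\Omega_\alpha(\beta^*)$. Hence $\kappa_\alpha^2\le\nu^2L_{\max}^2(\alpha)/p$, and their bound is at least $cp^2\log(ep)/n$ for every penalty exponent $\alpha$. For $n\ge p\log(ep)$, the optimal rate is $p\log(ep)/n$ without replicates and $1/n$ with $n$ pairs.

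### 3.3 Group recovery

Let $w_*$ be the smallest block size among subtree partitions with at most $K$ blocks. For a complete binary tree, $w_*=\max\{1,2^{1-K}p\}$.

**Theorem 7 (Separation).** *Let $0\le m\le n$.*

*(a) For every tree and $2\le K\le p$, there is an estimator such that, under Condition 2, whenever $\beta^*\in\mathcal S_K$ and $\Delta_{\rm merge}\ge\Delta>0$,*
$$
P\{\widehat{\mathcal G}(\Delta/2)\ne\mathcal G^*\}\le\frac{C}{w_*\Delta^2}\min\left\{\frac{p\log(ep)}n,\frac Km\right\}.
$$

*(b) Let the tree be complete binary, let $3\le K\le p$, and fix an integer $r\ge2$. There are two laws satisfying Condition 2, with coefficients in $\mathcal S_K$, whose errors $U$ have the same joint moments up to order $r$, and which both have*
$$
\Delta_{\rm merge}^2\ge\frac{c_r}{w_*}\min\left\{1,\frac{p\log(ep)}n,\frac1m\right\}.
$$
*Every estimator of $\mathcal G^*$ fails with probability at least $2/5$ under one of these laws. The constant $c_r>0$ depends only on $r$.*

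In the setting of (b), with $m=0$ and $n\ge p\log(ep)$, the critical separation is therefore of order $\{p\log(ep)/(nw_*)\}^{1/2}$. Revealing the error moments up to a fixed order changes only the constant. If $K>\log_2p$, then $w_*=1$. The coefficients in our construction have $\|\beta^*\|_1\asymp\sqrt p$, so the critical separation is then $\|\beta^*\|_1\{\log(ep)/n\}^{1/2}$. This product appears in the score bound of Li and Wang, and no procedure can avoid it under their assumptions. For $m\ge1$, the separations in (a) and (b) differ by at most a factor of order $\sqrt K$.

**Remark 8 (Replicates with a different error law).** Li and Wang require auxiliary errors to share the covariance and the tail bound of the primary errors, but not their law. This permits auxiliary data with $N(0,I)$ errors and a fixed latent law, which carry no information once the covariance is known. Under that weaker requirement, our lower bounds for $m=0$ hold for any number of replicates.

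## 4 Discussion

When only the coordinates of the measurement error are controlled, its covariance is an inadequate summary for tree aggregation. The cost of correcting a block through the covariance grows with its leaf count, which cancels the worst-case gain from having fewer parameters. Replicates from the same measurement process restore that gain, and they need no responses.

The lower bounds rely on dependence among the errors of different taxa. They do not apply to Gaussian errors with covariance $I$, and they do not conflict with the simulations of Li and Wang. Our upper bounds use new estimators and do not establish the exact rate of TARCO. The estimators based on Lemma 4 use nets whose size is exponential in $K$. We leave open an efficient version, the factor $\sqrt K$ in Theorem 7, and the dependence of the constants on the signal and noise scales.

## Supplementary Material

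### S1 Proof of Proposition 3

We have $I\preceq Q+\Gamma_J\preceq\frac52I$. Thus $\|\beta_J\|\le1$ and $0\le q^\top\beta_J\le1$. A $N(0,\sigma^2)$ variable has $\psi_2$ norm $\sigma\sqrt{8/3}$ and fourth moment $3\sigma^4$, which verifies the conditions on $Z$. The definition of a shock gives $\mathbb E\exp(J_j^2)\le2$, so $\|U_j\|_{\psi_2}\le\sqrt{8/3}+1<3$. The remaining parts of Condition 2 are immediate from (1).

The vector $(Z+G,y)$ is centered Gaussian and independent of $J$, with
$$
\operatorname{Cov}(Z+G)=Q+I,\qquad\operatorname{Cov}(Z+G,y)=q,\qquad\operatorname{Var}(y)=1 .
$$
Its law does not depend on the shock. A primary observation is a function of this vector and $J$, so it contributes at most $\mathrm{KL}(J,J')$.

An auxiliary pair is a function of one copy of $Z$, two copies of $G$ and two copies of $J$. For $\Sigma,\Sigma'\succeq aI$, bounding the divergence by its symmetrized version gives
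$$
\mathrm{KL}\{N(0,\Sigma),N(0,\Sigma')\}\le\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\frac{\|\Sigma-\Sigma'\|_F^2}{2a^2}.
$$
A pair therefore contributes at most $2\mathrm{KL}(J,J')+(\frac12+4)\|\Gamma_J-\Gamma_{J'}\|_F^2$. Summing and using $m\le n$ completes the proof. ∎

### S2 Proof of Lemma 4 and a bound for clipped means

Write $X=V+D'$ and $Y=V^\top\beta^*+\varepsilon'$. Here $V$ is the difference of two copies of $Z$, the vector $D'$ has the law of $D$ and is independent of $(V,\varepsilon')$, and $\mathbb E(\varepsilon'\mid V)=0$. Both $V$ and $D$ are symmetric. Put $h=\beta^*-b$, $\phi_V=\mathbb E\cos(t^\top V)$ and $\phi_D=\mathbb E\cos(t^\top D)$.

Since $Y-b^\top X=h^\top V+\varepsilon'-b^\top D'$, the addition formulas give $\mathbb E\cos(t^\top X)=\phi_V\phi_D$ and
$$
\mathbb E\{(Y-b^\top X)\sin(t^\top X)\}=\phi_D\,\mathbb E\{h^\top V\sin(t^\top V)\}-\phi_V\,\mathbb E\{b^\top D\sin(t^\top D)\}.
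$$
Because $D$ is independent of $(X,Y)$, the terms containing $b^\top D$ cancel in $\mathbb Ef$, leaving
$$
\mathbb Ef(b,u)=\frac{\phi_D^2}{2s}\,\mathbb E\{h^\top V\sin(su^\top V)\}.
$$

Now $\mathbb EVV^\top=2Q_0$ and $|\sin x-x|\le|x|^3/6$. Hölder's inequality gives $\mathbb E|h^\top V||u^\top V|^3\le(2\nu)^4\|h\|$. Also $\phi_D\ge1-\mathbb E(t^\top D)^2/2\ge1-s^2$. Hence
$$
|\mathbb Ef(b,u)-u^\top Q_0h|\le(\tfrac43\nu^4+2\nu^2)s^2\|h\|\le2\nu^4s^2\|h\|=\|h\|/32 .
$$
The moment bounds follow by bounding each sine and cosine by one. Beyond independence and centering, only $\mathbb EUU^\top\preceq I$ was used about $U$. ∎

**Lemma S1 (Clipped means).** *Suppose that $N$ independent copies of $(\zeta_1,\dots,\zeta_k)$ are observed, and that $\mathbb E\zeta_j^2\le\sigma^2$ for all $j$, with $\sigma$ known. There are estimates $\widehat\mu_j$ with*
$$
\mathbb E\max_j|\widehat\mu_j-\mathbb E\zeta_j|^2\le C\sigma^2\log(ek)/N .
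$$

*Proof.* Put $\ell=\log(ek)$ and $\tau=\sigma\sqrt{N/\ell}$. Average the observations after clipping them to $[-\tau,\tau]$. Each bias is at most $\sigma^2/\tau=\sigma\sqrt{\ell/N}$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ all averages are within
$$
\sigma\sqrt{2(\ell+x)/N}+2\tau(\ell+x)/N\le4\sigma(1+x)\sqrt{\ell/N}
$$
of their expectations. Integrate over $x\ge0$. ∎

We also use two standard facts. The unit sphere of a $d$-dimensional space has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points. If $\epsilon\le1/2$, the norm of a vector in that space is at most twice its largest inner product with the net. All minimizers below are chosen measurably.

### S3 Lower bound in Theorem 5

Let $L_1,\dots,L_K$ be the blocks, and write
$$
\Phi=\sum_{k=2}^K\min(w_k\Lambda/n,1/m).
$$
For $k\le d=\lfloor K/2\rfloor$, let $v_k$ be the unit vector proportional to $\mathbf 1_{L_{2k}}/w_{2k}-\mathbf 1_{L_{2k-1}}/w_{2k-1}$. These vectors lie in $\mathcal S(\mathcal G)$, have disjoint supports, and satisfy $\|v_k\|_\infty^2\le1/w_{2k}$.

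*Step 1: a family of shocks.* Take real numbers $0<x_k\le w_{2k}$, to be chosen in Step 4, whose sum $\mu$ satisfies $\mu\ge1$ and $\mu\log(e\mu)\le n$. Put
$$
\lambda_k=\frac{x_k}\mu,\quad A^2=\frac{\mu\log(e\mu)}4,\quad\gamma=\frac1{24},\quad\pi=\frac\gamma{A^2},\quad
\theta_k^2=\frac1{64}\min\left\{\frac{A^2}n,\frac1{m\lambda_k}\right\}.
$$
Then $\pi<1$ and $0<\theta_k\le1/8$. For $\omega\in\{-1,1\}^d$, define
$$
J_\omega=AS\sum_{k=1}^d\sqrt{\lambda_k}\,(1+\eta_k)v_k .
$$
Here $S,\eta_1,\dots,\eta_d$ are independent. The variable $S$ equals $1$ and $-1$ with probability $\pi/2$ each and is zero otherwise, and $\eta_k\in\{-1,1\}$ has mean $\theta_k\omega_k$.

Put $v_0=\sum_k\sqrt{\lambda_k}v_k$ and $z_\omega=\sum_k\sqrt{\lambda_k}(1+\theta_k\omega_k)v_k$. Then $\|v_0\|=1$, $\|z_\omega-v_0\|\le1/8$, and the covariance of $J_\omega$ is
$$
\Gamma_\omega=\gamma\Big\{z_\omega z_\omega^\top+\sum_k\lambda_k(1-\theta_k^2)v_kv_k^\top\Big\}\preceq I/8 .
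$$
Moreover, $\|J_\omega\|_\infty^2\le4A^2/\mu=\log(e\mu)$ and $\pi e\mu\le4e\gamma<1$. Thus $J_\omega$ is a shock. Use (1) with $Q=I$ and $q=v_0$. The coefficient $\beta_\omega=(I+\Gamma_\omega)^{-1}v_0$ lies in the span of $v_1,\dots,v_d$, and hence in $\mathcal S(\mathcal G)$. It satisfies $\|\beta_\omega-v_0\|\le1/8$.

*Step 2: distances between coefficients.* For $\omega,\omega'$, put $\zeta=z_{\omega'}-z_\omega$ and $\bar z=(z_\omega+z_{\omega'})/2$. Then
$$
\Gamma_{\omega'}-\Gamma_\omega=\gamma(\bar z\zeta^\top+\zeta\bar z^\top),\qquad
(I+\Gamma_\omega)(\beta_\omega-\beta_{\omega'})=(\Gamma_{\omega'}-\Gamma_\omega)\beta_{\omega'} . \tag{S1}
$$
The vector $(v_0\zeta^\top+\zeta v_0^\top)v_0=(I+v_0v_0^\top)\zeta$ has norm at least $\|\zeta\|$. It differs from $(\bar z\zeta^\top+\zeta\bar z^\top)\beta_{\omega'}$ by at most
$$
2\|\zeta\|(\|\bar z-v_0\|+\|\beta_{\omega'}-v_0\|)\le\|\zeta\|/2 .
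$$
Consequently,
$$
\|\beta_\omega-\beta_{\omega'}\|^2\ge\frac{\gamma^2}9\|\zeta\|^2=\frac{4\gamma^2}9\sum_k\lambda_k\theta_k^2\,\mathbf 1\{\omega_k\ne\omega_k'\}. \tag{S2}
$$

*Step 3: Assouad's argument.* Suppose that $\omega,\omega'$ differ only in coordinate $k$. The shock is a function of $(S,S\eta_1,\dots,S\eta_d)$, so
$$
\mathrm{KL}(J_\omega,J_{\omega'})\le\pi\theta_k\log\frac{1+\theta_k}{1-\theta_k}\le3\pi\theta_k^2 .
$$
By (S1), $\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2\le21\gamma^2\lambda_k\theta_k^2$. Proposition 3 bounds the divergence between the two laws of the data by $\theta_k^2(n/A^2+m\lambda_k)\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. When $\omega$ is uniformly distributed, every estimate of $\omega_k$ therefore errs with probability at least $7/16$.

Given $\widehat\beta$, let $\beta_{\widehat\omega}$ be a nearest member of the family. Then $\|\widehat\beta-\beta_\omega\|\ge\|\beta_{\widehat\omega}-\beta_\omega\|/2$, and (S2) yields
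$$
R_{n,m}\{\mathcal S(\mathcal G)\}\ge c\sum_{k=1}^d\lambda_k\theta_k^2\ge c'\sum_{k=1}^d\min\left\{\frac{x_k\log(e\mu)}n,\frac1m\right\}. \tag{S3}
$$

*Step 4: choice of the $x_k$.* Put $\mu_0=\sum_{k\le d}w_{2k}$. Since $w_{2k+1}\le w_{2k}$, we have $M\le2\mu_0$, and the terms of $\Phi$ with even index sum to at least $\Phi/2$.

If $\mu_0\log(e\mu_0)\le n$, take $x_k=w_{2k}$. Then $\Lambda\le2\log(e\mu)$, and the last sum in (S3) is at least $\Phi/4$.

Otherwise take $x_k=\min(w_{2k},x)$, choosing $x>0$ by continuity so that $\mu\ge1$ and $\mu\log(e\mu)=n$. Then $n\le\mu^2$, so again $\Lambda\le2\log(e\mu)$. If $x\log(e\mu)/n\le1/m$, the last sum in (S3) equals one. If not, replacing $x_k$ by $w_{2k}$ with $\mu$ held fixed changes none of its terms, and the sum is at least $\Phi/4$. ∎

### S4 Upper bound in Theorem 5

We use gradient descent with a fresh gradient estimate at each step, as in robust gradient methods (Prasad et al., 2020). Put $\rho=1-7/(8\nu^2)$. If $\Phi>(1-\rho)^2/4$, the zero estimator suffices, so assume the opposite.

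Call $L_k$ *small* if $k\ge2$ and $w_k\Lambda/n\le1/m$. Let $L^+$ be the union of the other blocks. Let $\mathcal V_1$ consist of the vectors in $\mathcal S(\mathcal G)$ that are constant on $L^+$. Let $\mathcal V_2$ be its orthogonal complement in $\mathcal S(\mathcal G)$, and put $d_2=\dim\mathcal V_2$. There are $d_2+1$ blocks in $L^+$, so
$$
\Phi=\sum_{k\ \rm small}w_k\Lambda/n+d_2/m,
$$
where the last term is absent if $d_2=0$. Write $\Pi_1,\Pi_2$ for the orthogonal projections onto $\mathcal V_1,\mathcal V_2$, and put $\Pi=\Pi_1+\Pi_2$.

Fix $b\in\mathcal S(\mathcal G)$ with $\|b\|\le1$, and put $h=\beta^*-b$. Let $\lambda\le1$ satisfy $\lambda n\ge2$, and also $\lambda m\ge2$ if $d_2>0$. From $\lfloor\lambda n\rfloor$ primary observations and $\lfloor\lambda m\rfloor$ pairs we construct $\widehat g=\widehat g_1+\widehat g_2\in\mathcal S(\mathcal G)$ such that
$$
(\mathbb E\|\widehat g-\Pi Q_0h\|^2)^{1/2}\le\|h\|/8+C\sqrt{\Phi/\lambda}. \tag{S4}
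$$

*Small blocks.* For small $L_k$, put $u_k=\mathbf 1_{L_k}/w_k-\mathbf 1_{L^+}/|L^+|$ and $W_k=u_k^\top\widetilde Z$. Since $\|u_k\|_1=2$, we have $\|W_k\|_{\psi_2}\le4\nu$. The residual
$$
\xi=y-\widetilde Z^\top b=h^\top Z+\varepsilon-b^\top U
$$
has $\mathbb E\xi^2\le C$. Because $b$ sums to zero and is constant on $L_1$, we have $\|b\|_1\le2\sum_{j\notin L_1}|b_j|\le2\sqrt M$. Thus $\mathbb E\xi^4\le CM^2$. With $x=C\log(eM)$ for a large enough constant,
$$
\mathbb EW_k^2\xi^2\le x\,\mathbb E\xi^2+(\mathbb E\xi^4)^{1/2}\big(\mathbb EW_k^4\mathbf 1\{W_k^2>x\}\big)^{1/2}\le C\log(eM).
$$

Let $\overline W_k$ be $W_k$ clipped at $\pm C\sqrt{\log(en)}$, with the constant large enough that $\mathbb E(W_k-\overline W_k)^2\le1/n$. Then $\mathbb E\overline W_k^2\xi^2$ is bounded both by $C\log(en)$ and by $C\log(eM)$, and hence by $C\Lambda$. Also $|\mathbb E(W_k-\overline W_k)\xi|^2\le C/n$. Let $\widehat t_k$ be the sample mean of $\overline W_k\xi$ plus $u_k^\top b$. By (2),
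$$
\mathbb E(\widehat t_k-u_k^\top Q_0h)^2\le C\Lambda/(\lambda n).
$$

For $g\in\mathcal B$, the vector $\Pi_1g$ is obtained by averaging $g$ over each small block and over $L^+$. It therefore equals the projection onto $\mathcal B$ of $\sum_{k\ \rm small}(u_k^\top g)\mathbf 1_{L_k}$. Define $\widehat g_1\in\mathcal V_1$ as the projection onto $\mathcal B$ of $\sum_{k\ \rm small}\widehat t_k\mathbf 1_{L_k}$. Then
$$
\mathbb E\|\widehat g_1-\Pi_1Q_0h\|^2\le C\sum_{k\ \rm small}w_k\Lambda/(\lambda n).
$$

*Other blocks.* If $d_2=0$, put $\widehat g_2=0$. Otherwise form $\lfloor\lambda m/2\rfloor$ independent triples $(X,Y,D)$, which is possible because $m\le n$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathcal V_2$ with at most $5^{d_2}$ points. Lemmas 4 and S1 give estimates $\widehat F(u)$ of $\mathbb Ef(b,u)$, for $u\in\mathcal N$, whose largest error $\eta$ satisfies $\mathbb E\eta^2\le Cd_2/(\lambda m)$.

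Let $\widehat g_2$ minimize $\max_{u\in\mathcal N}|u^\top g-\widehat F(u)|$ over $g\in\mathcal V_2$. At $g=\Pi_2Q_0h$, this criterion is at most $\eta+\|h\|/32$. Hence $\|\widehat g_2-\Pi_2Q_0h\|\le4\eta+\|h\|/8$. Minkowski's inequality now gives (S4). The two parts of $\widehat g$ need not be independent.

*Iteration.* Let $T$ be the least integer with $\rho^T\le\sqrt\Phi$, and put $\lambda_j=(1-\rho)\rho^{T-j}$ for $1\le j\le T$. These fractions sum to less than one, and each exceeds $(1-\rho)\sqrt\Phi\ge2\Phi$. We have $\Phi\ge1/n$, and $\Phi\ge1/m$ if $d_2>0$. Thus (S4) applies with each $\lambda_j$, on disjoint subsamples.

Start from $b_0=0$. At step $j$, compute $\widehat g$ at $b_{j-1}$ from subsample $j$, and let $b_j$ be the projection of $b_{j-1}+\nu^{-2}\widehat g$ onto the unit ball. On $\mathcal S(\mathcal G)$, the operator $I-\nu^{-2}\Pi Q_0$ has norm at most $1-\nu^{-2}$. Conditioning on the earlier subsamples shows that $E_j=(\mathbb E\|b_j-\beta^*\|^2)^{1/2}$ satisfies
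$$
E_j\le\rho E_{j-1}+C\sqrt{\Phi/\lambda_j}.
$$
Therefore $E_T\le\rho^T+C\sqrt\Phi\sum_{j=1}^T\rho^{(T-j)/2}\le C\sqrt\Phi$. ∎

### S5 Proof of Theorem 6

*Upper bound.* Theorem 5, applied to the partition into singletons with $m=0$, gives the bound $C\min\{1,p\log(ep)/n\}$. It remains to prove the bound $CK/m$, and we may assume $m\ge2$.

Suppress nodes with one child. A subtree partition with at most $K$ blocks then corresponds to a pruned tree with at most $2K-1$ nodes. It is determined by recording, in depth-first order, whether each node is split. There are consequently at most $4^K$ such partitions. Counts of this type are standard in model-based compressed sensing (Baraniuk et al., 2010).

For each pair $\mathcal G,\mathcal G'$ of these partitions, take a $1/(4\nu^2)$-net of the unit sphere of $\mathcal S(\mathcal G)+\mathcal S(\mathcal G')$. The union $\mathcal N$ can be chosen with $\log|\mathcal N|\le CK$. Using $\lfloor m/2\rfloor$ independent triples and Lemma S1, estimate $\mathbb Ea(u)$ by $\widehat a(u)$ and $\mathbb Ev^\top H(u)$ by $\widehat\mu(u,v)$, for all $u,v\in\mathcal N$. The largest error $\eta$ satisfies $\mathbb E\eta^2\le CK/m$.

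Let $\widehat H(u)$ minimize $\max_{v\in\mathcal N}|v^\top g-\widehat\mu(u,v)|$ over $g\in\mathcal B$. Then $|v^\top\{\widehat H(u)-\mathbb EH(u)\}|\le2\eta$ for all $v\in\mathcal N$. By the net property, $\widehat F(b,u)=\widehat a(u)-b^\top\widehat H(u)$ satisfies
$$
|\widehat F(b,u)-\mathbb Ef(b,u)|\le5\eta\qquad(u\in\mathcal N,\ b\in\mathcal S_K,\ \|b\|\le1).
$$
Define
$$
\widehat\beta\in\operatorname*{argmin}_{b\in\mathcal S_K,\ \|b\|\le1}\ \max_{u\in\mathcal N}|\widehat F(b,u)| .
$$
Write $F(b,u)=\mathbb Ef(b,u)$ for deterministic $b$. Since $F(\beta^*,u)=0$, we obtain $\max_{u\in\mathcal N}|F(\widehat\beta,u)|\le10\eta$. If $h=\beta^*-\widehat\beta\ne0$, choose $u\in\mathcal N$ within $1/(4\nu^2)$ of $h/\|h\|$. Then $u^\top Q_0h\ge\frac34\|h\|$, and Lemma 4 gives $F(\widehat\beta,u)\ge\|h\|/2$. Thus $\|h\|\le20\eta$, which proves the bound. The law of $U$ entered only through Lemma 4.

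*Lower bound.* For the stated partition, $M\ge p/4$ and $\Phi\ge\frac14\min\{p\Lambda/n,K/m\}$. If $n\ge M$, then $\Lambda\ge\log(ep)/3$. If $n<M$, then $p\Lambda/n\ge1$. Theorem 5 gives the result in both cases.

In a complete binary tree, choose $j$ with $2^j\le K<2^{j+1}$, take the nodes at depth $j$, and split $K-2^j$ of them. This gives $K$ blocks of at least $p/(2K)$ leaves. ∎

### S6 Proof of Theorem 7

*Part (a).* Replace the estimator of Theorem 6 by a nearest point $\widehat\beta\in\mathcal S_K$, which at most doubles its error. Leaf sets of nodes are nested or disjoint. Each block of the common refinement of two subtree partitions is therefore a block of one of them. Hence $\widehat\beta-\beta^*$ is constant on blocks of size at least $w_*$, and
$$
\|\widehat\beta-\beta^*\|_\infty^2\le\|\widehat\beta-\beta^*\|^2/w_* .
$$
If $\|\widehat\beta-\beta^*\|_\infty<\Delta/4$, a node has fitted range at most $\Delta/2$ exactly when its true range is zero. Markov's inequality proves (a).

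*Part (b), Step 1: two shocks.* Put $\gamma=1/24$, $A^2=p\log(ep)/4\ge1$ and $\pi=\gamma/A^2$. Let $T$ take the value $j/r$ with probability $\pi_j$, where $\pi_0=1-\pi$ and $\pi_j=\pi/(2r)$ for $1\le|j|\le r$. Let $\ell_j$ be the Lagrange basis polynomials for these $2r+1$ points, so that $\pi_j=\mathbb E\ell_j(T)$. For $0<\delta\le1$ and an independent $g\sim N(0,1)$, define
$$
\pi_j'=\mathbb E\,\ell_j(T+\sqrt\delta\,g/A).
$$
These numbers sum to one. Expanding the polynomial about $T$ and using $\mathbb Eg=0$ gives $|\pi_j'-\pi_j|\le C_r\delta/A^2$.

Take $\delta$ smaller than a constant depending only on $r$, so that $\delta\le1/4$ and $|\pi'_j-\pi_j|\le\pi/(2r)$. Then $(\pi_j')$ is the law of a variable $T'$ on the same points, with $P(T'\ne0)\le2\pi$ and
$$
\mathrm{KL}(T',T)\le\sum_j(\pi_j'-\pi_j)^2/\pi_j\le C_r\delta^2/A^2 .
$$
By Lagrange interpolation, $AT'$ and $AT+\sqrt\delta g$ have the same moments up to order $2r$.

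The *Haar vector* of a node with $w$ leaves equals $w^{-1/2}$ below one child, $-w^{-1/2}$ below the other, and zero elsewhere. Let $v_0$ be the Haar vector of the root, and put $J=ATv_0$ and $J'=AT'v_0$. Both are centered, with covariances $\kappa v_0v_0^\top$ and $\kappa'v_0v_0^\top$, where $\kappa=A^2\mathbb ET^2\le\gamma$ and $\kappa'=\kappa+\delta\le1/2$. Their squared coordinates are at most $\log(ep)$, and $2\pi ep\le8e\gamma<1$. Thus both are shocks.

In (1), the components of the two errors along $v_0$ have the laws of
$$
\sqrt{1-\kappa'}\,g_1+(AT+\sqrt\delta\,g)\qquad\text{and}\qquad\sqrt{1-\kappa'}\,g_1+AT',
$$
where $g_1$ is another independent standard normal variable. The components orthogonal to $v_0$ are standard Gaussian and independent of these. The two errors therefore have the same joint moments up to order $2r$.

*Step 2: two partitions.* Choose a node $k_1$ with $2w_*$ leaves. It is not the root, because $w_*\le p/4$. Let $k_2$ be its parent, possibly the root, and let $v_1,v_2$ be their Haar vectors. Splitting $k_1$ and its ancestors gives $1+\log_2(p/w_*)\le K$ blocks, so the span of $v_0,v_1,v_2$ lies in $\mathcal S_K$. In (1), take
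$$
Q=\tfrac32I+\tfrac12(v_0v_1^\top+v_1v_0^\top),\qquad\beta=(v_0+v_2)/5,\qquad q=(Q+\Gamma_J)\beta .
$$
Then $I\preceq Q\preceq2I$, $\|q\|\le1$ and $\beta_J=\beta$. Since $(Q+\Gamma_{J'})(3v_0-v_1)=(4+3\kappa')v_0$,
$$
\beta_{J'}=\beta-\frac{\delta\,v_0^\top\beta}{4+3\kappa'}(3v_0-v_1).
$$
We have $v_1^\top\beta=0$ and $v_0^\top\beta\ge1/5$, so $v_1^\top\beta_{J'}\ge\delta/28$. Both coefficient vectors have inner product at least $1/10$ with $v_0$, so their $\ell_1$ norms lie between $\sqrt p/10$ and $\sqrt p$.

The vector $\beta_J$ is nonconstant exactly at $k_2$ and its ancestors, where its range is at least $1/(5\sqrt{w_*})$. The vector $\beta_{J'}$ is nonconstant exactly at $k_1$ and its ancestors, where its range is at least $\delta/(20\sqrt{w_*})$. The two partitions differ, and both separations are at least $\delta/(20\sqrt{w_*})$.

*Step 3: testing.* Proposition 3 gives
$$
\mathrm{KL}(P_{J'},P_J)\le C_rn\delta^2/A^2+5m\delta^2 .
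$$
Take $\delta^2$ to be a sufficiently small multiple, depending only on $r$, of $\min\{1,A^2/n,1/m\}$. The divergence is then at most $1/32$, and the total variation distance is at most $1/8$. For any estimator of the partition, the two failure probabilities sum to at least $7/8$. ∎
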